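# A sharp quadratic bound on the growth of information in Bayesian adaptive estimation with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kujala (2008) gave a model in which no first trial is worth more than two bits, yet $T$ adaptive trials yield $T^2/4$ bits. We ask how fast information about the full parameter can compound in general. We assume that the random costs of the trials are bounded, that their means are bounded away from zero, and that under no prior is a trial worth more than $\kappa$ nats per unit of expected cost. If the best first trial is worth $\rho$ nats per unit, then an experiment with a large budget $B$ gains at most $(e^\gamma+o(1))\,\rho B\,[\kappa B/2+\log(1+1/\rho)]$ nats, where $\gamma$ is Euler's constant. For every finite set of at least two outcomes with positive costs, this is asymptotically attained when $\rho B\to0$ and $\log\log(1/\rho)=o(B/\log B)$. Among such models in which at least one nat can be gained, the myopic rule of maximizing expected gain over expected cost loses a worst-case factor of exactly $(e^\gamma/2+o(1))\kappa B$. For $T$ dichotomous trials this is about $0.617\,T$. No fixed depth of look-ahead gives a smaller constant. In the worst case, the myopic rule needs a budget of order exactly $B^2$ to recover a fixed fraction of the optimum.

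## 1 Introduction

We consider the estimation of a random variable $\Theta$ with prior $\pi$ from a sequence of trials. A trial with placement $x$ produces an outcome $Y_x$ with density $p(y\mid\theta,x)$ and incurs a random cost $C_x$. The placements may depend on earlier outcomes, and the aim is to gain as much Shannon information as a budget $B$ allows. Write

$$\iota(\pi,x):=\mathrm I_\pi(\Theta;Y_x),\qquad \bar c(\pi,x):=\mathrm E_\pi(C_x),\qquad \rho(\pi):=\sup_x\frac{\iota(\pi,x)}{\bar c(\pi,x)}.\tag{1}$$

The *myopic rule* of Kujala (2008) places every trial at a maximizer of this ratio under the current posterior.

Our question is how much a whole experiment can gain when $\rho=\rho(\pi)$ is small. With unit costs and an integer budget, a non-adaptive design gains at most $\rho B$. An adaptive design with dichotomous outcomes is a tree with $2^B-1$ nodes, which only gives the bound $(2^B-1)\rho$. Example 2.3 of Kujala (2008) shows that quadratic growth can occur. Is the square an accident of that example, or is it a general limit? We show that once the value of a single trial has a ceiling, it is the limit unless $\rho$ is exponentially small, and we find the constant.

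The remainder of this section states the assumptions and results and relates them to earlier work. Section 2 contains three examples, the last of which explains the constant. Section 3 proves the upper bound and the resulting guarantee for the myopic rule, and Section 4 shows that their constants are attained. An elementary inequality and some measure-theoretic points are left to the appendices.

### 1.1 Assumptions

The parameter and outcome spaces are standard Borel, and the set of placements is countable. Placements may be repeated, and trials are independent given $\Theta$. Costs are observed, so that $C_x$ is a function of $x$ and $Y_x$. We assume that there are constants $\mu,\kappa>0$ such that

**(A1)** $0\le C_x\le1$ and $\mathrm E(C_x\mid\theta)\ge\mu$ for all $x$ and $\theta$;

**(A2)** $\rho(\pi')\le\kappa$ for every prior $\pi'$.

The $t$-th placement, outcome and cost are $X_t$, $Y_t$ and $C_t$. We put $Y^t:=(Y_1,\dots,Y_t)$ and $S_t:=C_1+\dots+C_t$, and $\pi_t$ is the posterior given $Y^t$. An experiment with budget $B$ ends with trial $N_B:=\min\{t:S_t\ge B\}$, so its total cost lies in $[B,B+1)$.

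The supremum of $\mathrm I(\Theta;Y^{N_B})$ over all strategies is $I^*(B)$. The value obtained by the myopic rule is $G(B)$. Whenever we refer to $G$, the maxima in (1) are assumed to exist along the run of the rule. Logarithms are natural, and $\gamma=0.5772\ldots$ is Euler's constant.

A *cost table* consists of outcomes $0,\dots,m-1$, where $m\ge2$, and costs $c(y)\in(0,1]$. A model is *over* the table if all its trials have these outcomes and $C_x=c(Y_x)$. For a cost table, $\kappa$ will always be the noiseless capacity of Shannon (1948), defined by

$$\sum_y e^{-\kappa c(y)}=1.\tag{2}$$

Gibbs' inequality gives $\mathrm H(Y_x)\le\kappa\,\mathrm E(C_x)$. Hence *every* model over a cost table satisfies (A1) and (A2), whatever its prior and likelihoods. Dichotomous trials of unit cost have $\kappa=\log2$.

The assumptions also cover dichotomous trials in which only failures are charged (Kujala, 2008, Sec. 3.4.2), provided that the probability of failure is bounded away from zero.

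### 1.2 Results

Define

$$\Lambda_B(\rho):=e^\gamma\rho B\left[\frac{\kappa B}2+\log\Bigl(1+\frac1\rho\Bigr)\right],\qquad D_B:=\frac{e^\gamma}2\kappa B^2,\tag{3}$$

with $\Lambda_B(0):=0$. As $B\to\infty$, we prove the following.

1. Under (A1) and (A2), $I^*(B)\le(1+o(1))\Lambda_B(\rho)$, uniformly over models and priors (Theorem 3.2).
2. Under the same assumptions, the myopic rule with budget $B'\ge B$ gains at least the fraction $1-\exp(-(1-o(1))B'/D_B)$ of $I^*(B)$, up to a small additive error (Theorem 3.3).
3. Over every cost table, the first bound is asymptotically attained if $\rho B\to0$ and $\log\log(1/\rho)=o(B/\log B)$. In the models that attain it, neither the myopic rule nor a look-ahead of fixed depth exceeds the initial rate $\rho$ (Theorem 4.1).

Together these determine the worst-case efficiency of the myopic rule over a cost table, among models with $I^*(B)\ge1$ (Corollary 4.2).

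### 1.3 The greedy strategy

Greedy information maximization is exactly optimal in certain threshold and twenty-questions models (Kujala, 2008; Jedynak et al., 2012). Its asymptotics in a fixed smooth model were studied by Paninski (2005). Kujala (2016) proved its asymptotic optimality in that setting, including under random costs.

For non-adaptive designs, submodularity gives a constant-factor guarantee (Nemhauser et al., 1978; Krause and Guestrin, 2005). Information gain does not in general have the adaptive form of this property introduced by Golovin and Krause (2011).

The closest result we know is that of Y. Chen et al. (2015), who compare the greedy and optimal adaptive strategies for finitely many hypotheses and unit costs. In their guarantee, the number of trials is multiplied by a factor that grows with the logarithm of the number of hypotheses and with the reciprocal of a separability parameter of the noise. They also give examples in which the greedy strategy does poorly when that parameter is small. Their bound can be better than ours for few, well-separated hypotheses. Ours depends on neither quantity, permits random costs, and has the best possible constant.

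### 1.4 Reference experiments

Our proof runs the strategy on artificial outcomes that are independent of $\Theta$. This device is standard in lower bounds for bandits and adaptive sensing (Auer et al., 2002; Castro, 2014), and it underlies the interactive Fano method of F. Chen et al. (2024). Approximate subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024) gives estimates of the same type as our Proposition 3.1, with an unoptimized constant. To obtain the exact constant we construct a special function, in the manner of Burkholder (1984).

The extremal models combine the guessed key of Kujala's example with the search for a rare item among many (Lai et al., 2011).

## 2 Examples

### 2.1 Trials without a ceiling

Kujala's example has outcome sets of unbounded size and violates (A2). Without (A2), nothing limits the growth.

**Example 2.1.** Let all costs be one. The parameter consists of an index $J$ with $\Pr\{J=j\}=2^{-j}$, $j\ge1$, and an independent sequence of fair bits. Placement $0$ reveals $J$. Placement $j\ge1$ reveals the first $2^j$ bits if $J=j$ and gives a blank otherwise. Every first trial is worth at most two bits. However, placement $0$ followed by placement $J$ gives at least $\sum_j2^{-j}2^j=\infty$ bits.

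### 2.2 Nuisance variables

It also matters that the information concerns the full parameter.

**Example 2.2.** Let $\Theta_1$ and $\Theta_2$ be independent fair bits, and let two placements reveal $\Theta_2$ and $\Theta_1+\Theta_2 \bmod 2$. Neither trial alone says anything about $\Theta_1$, but together they determine it.

### 2.3 A screening test

We use the functions

$$\varphi(u):=u\log u-u+1,\qquad \operatorname{Ein}(p):=\int_0^p\frac{1-e^{-r}}r\,dr,\qquad E_1(p):=\int_p^\infty\frac{e^{-r}}r\,dr,$$

and the classical identity

$$\operatorname{Ein}(p)=\gamma+\log p+E_1(p).\tag{4}$$

**Example 2.3.** An item is either *live* or *dead*. Step $t$ of a test gives the outcome $1$ with probability $q_t$ for a dead item and with probability $u_tq_t$ for a live one. Otherwise it gives $0$. The first $1$ rejects the item. Given $p_1,\eta>0$, we choose

$$u_t:=e^{-p_t},\qquad q_t:=\frac{\eta}{\eta+\varphi(u_t)},\qquad p_{t+1}:=\frac{p_t}{1-q_t}.\tag{5}$$

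The function $\varphi$ decreases from $1$ to $0$ on $[0,1]$. Therefore $q_1\ge q_2\ge\dots\ge q:=\eta/(1+\eta)$ and $p_t\to\infty$. Let

$$\beta:=\prod_{t\ge1}(1-u_tq_t),\qquad \ell:=\sum_{t\ge1}\prod_{i<t}(1-q_i).$$

Thus $\beta$ is the probability that a live item is never rejected, and $\ell$ is the mean number of steps spent on a dead item.

**Proposition 2.1.** *At every step, the Kullback–Leibler divergence of the live outcome distribution from the dead one is at most $\eta$. If $p_1$ is fixed and $\eta\to0$, then $q_1\to0$ and*

$$\liminf\frac{\beta}{\eta\ell}\ge e^{\gamma-p_1}.$$

*Proof.* As $\varphi''(u)=1/u$, we have $\varphi(u)\le(u-1)^2/2$ for $u\ge1$, and the reverse inequality for $u\le1$. The divergence at step $t$ is therefore

$$q_t\varphi(u_t)+(1-q_t)\,\varphi\Bigl(1+\frac{q_t(1-u_t)}{1-q_t}\Bigr)\le q_t\varphi(u_t)+\frac{q_t^2\varphi(u_t)}{1-q_t}=\eta.$$

It is clear from (5) that $q_1\to0$. The same equations give

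$$\prod_{i<t}(1-q_i)=\frac{p_1}{p_t},\qquad \frac{p_{t+1}-p_t}{p_t}=\frac{q_t}{1-q_t}=\frac\eta{\varphi(e^{-p_t})}.$$

The function $\varphi(e^{-p})=1-e^{-p}-pe^{-p}$ is increasing, so

$$\eta\ell=p_1\sum_t\varphi(e^{-p_t})\frac{p_{t+1}-p_t}{p_t^2}\le\frac{p_1}{1-q_1}\int_{p_1}^\infty\frac{\varphi(e^{-p})}{p^2}\,dp=\frac{1-e^{-p_1}}{1-q_1}\le\frac{p_1}{1-q_1}.$$

For $p\in[p_t,p_{t+1}]$ we have $p_t\ge(1-q_1)p$, and hence

$$-\log\beta\le\sum_t\frac{u_tq_t}{1-q_t}=\sum_t\frac{e^{-p_t}}{p_t}(p_{t+1}-p_t)\le\frac{E_1((1-q_1)p_1)}{1-q_1}.$$

The lower limit in question is thus at least $e^{-E_1(p_1)}/p_1$. By (4), this equals $e^{\gamma-\operatorname{Ein}(p_1)}\ge e^{\gamma-p_1}$. □

## 3 The growth of information

### 3.1 Heuristics

As long as the data have not singled out the true parameter, information arrives at a rate of order $\rho$. Once they have, which we call *takeoff*, it can arrive at the rate $\kappa$. We shall see that the probability of takeoff before cost $b$ is at most about $e^\gamma\rho b$. Multiplying by $\kappa$ and integrating over $b\le B$ gives the first term of $\Lambda_B$. The second term is the information carried by the rare event of takeoff itself.

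### 3.2 The time of takeoff

Fix a strategy and let $P$ be the joint law of $\Theta$ and the outcomes. Let

$$\bar p(y\mid x):=\int p(y\mid\theta,x)\,d\pi(\theta)$$

be the *prior* predictive density. Under the reference law $Q$, the same strategy receives outcomes drawn from $\bar p(\cdot\mid X_t)$, and $\Theta\sim\pi$ is independent of them. On $\mathcal F_t:=\sigma(\Theta,Y^t)$, the density of $P$ with respect to $Q$ is

$$L_t:=\prod_{i\le t}U_i,\qquad U_i:=\frac{p(Y_i\mid\Theta,X_i)}{\bar p(Y_i\mid X_i)}.$$

For $K>1$, the time of takeoff is $\sigma:=\inf\{t:L_t\ge K\}$. It depends on $\Theta$, so the experimenter does not observe it.

Lemma A.1 provides a function $f\ge0$ such that $f(1)=0$, $f(L)/L$ increases to $e^{-\gamma}$, and

$$f(uL)\le f(L)+(u-1)Lf'(L)+\varphi(u)\qquad(L,u\ge0).\tag{6}$$

We put $\Gamma_K:=K/f(K)$, so that $\Gamma_K$ decreases to $e^\gamma$ as $K\to\infty$.

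**Proposition 3.1.** *Assume (A1) and (A2). If $\tau$ is a stopping time of the outcomes such that $S_\tau\le b$ on every path, then*

$$P\{\sigma\le\tau\}\le\Gamma_K\rho b,\qquad \mathrm E_P\log L_{\sigma\wedge\tau}\le K\rho b.$$

*Proof.* Let $\delta(\theta,x):=\mathrm{KL}(p(\cdot\mid\theta,x)\,\|\,\bar p(\cdot\mid x))$ and $\delta_t:=\delta(\Theta,X_t)$. Then

$$\mathrm E_Q(U_t\mid\mathcal F_{t-1})=1,\qquad \mathrm E_Q(\varphi(U_t)\mid\mathcal F_{t-1})=\mathrm E_P(\log U_t\mid\mathcal F_{t-1})=\delta_t.$$

The prior mean of $\delta(\cdot,x)$ is $\iota(\pi,x)$. Under $Q$, the placements and $\tau$ are independent of $\Theta$, and the conditional mean of $C_t$ is $\bar c(\pi,X_t)$. Hence

$$\mathrm E_Q\sum_{t\le\tau}\delta_t=\mathrm E_Q\sum_{t\le\tau}\iota(\pi,X_t)\le\rho\,\mathrm E_Q\sum_{t\le\tau}\bar c(\pi,X_t)=\rho\,\mathrm E_QS_\tau\le\rho b.\tag{7}$$

By (6), the process $f(L_t)-\sum_{i\le t}\delta_i$ is a $Q$-supermartingale starting at zero. Also, $L\le\Gamma_Kf(L)$ for $L\ge K$. For every $n$, optional stopping and (7) therefore give

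$$P\{\sigma\le\tau\wedge n\}=\mathrm E_Q(L_\sigma;\ \sigma\le\tau\wedge n)\le\Gamma_K\,\mathrm E_Qf(L_{\sigma\wedge\tau\wedge n})\le\Gamma_K\rho b.$$

Letting $n\to\infty$ proves the first inequality. For the second, note that $L_{t-1}<K$ when $t\le\sigma$. Thus

$$\mathrm E_P\log L_{\sigma\wedge\tau}=\mathrm E_P\sum_{t\le\sigma\wedge\tau}\delta_t=\mathrm E_Q\sum_{t\le\sigma\wedge\tau}L_{t-1}\delta_t\le K\rho b.\qquad\square$$

### 3.3 The upper bound

**Theorem 3.2.** *For every $\varepsilon>0$ there is a $B_0$, depending only on $\varepsilon$, $\kappa$ and $\mu$, such that*

$$I^*(B)\le(1+\varepsilon)\Lambda_B(\rho(\pi))$$

*for all $B\ge B_0$, all models satisfying (A1) and (A2), and all priors $\pi$.*

*Proof.* Fix a strategy, $K>1$ and $a>0$. Write $N:=N_B$ and $\nu:=\sigma\wedge N$. Let $Z:=\sigma$ if $\sigma\le N$, and $Z:=0$ otherwise. Proposition 3.1 gives

$$s:=P\{Z\ge1\}\le\bar s:=\Gamma_K\rho(B+1).$$

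Revealing $Z$ cannot decrease the information, so

$$\mathrm I(\Theta;Y^N)\le\mathrm I(\Theta;Z,Y^\nu)+\mathrm I(\Theta;Y^N\mid Z,Y^\nu).\tag{8}$$

Here and below, conditional mutual information is averaged over the conditioning variables.

*Up to takeoff.* Define a distribution $R$ for $(Z,Y^\nu)$ as follows. Draw $z$ from the $P$-distribution of $Z$. Then draw $Y^{z\wedge N}$ from $Q$ if $z\ge1$, and $Y^N$ from $Q$ if $z=0$. Given $\Theta=\theta$, the true distribution of $(Z,Y^\nu)$ has density $L_\nu/P\{Z=z\}$ with respect to $R$ on the pairs compatible with $\theta$, and density zero elsewhere. By (B.2) and Proposition 3.1,

$$\mathrm I(\Theta;Z,Y^\nu)\le\mathrm E\log L_\nu+\mathrm H(Z)\le K\rho(B+1)+\mathrm H(Z).\tag{9}$$

*The entropy of $Z$.* This vanishes if $s=0$, so suppose that $s>0$. By (A1),

$$\mathrm E(e^{-C_x}\mid\theta)\le1-(1-e^{-1})\mu\le e^{-\mu/2}.$$

Hence $\exp(\mu t/2-S_t)$ is a supermartingale, and $\mathrm E\,e^{\mu N/2}\le e^{B+1}$. Jensen's inequality on the event $\{Z\ge1\}$ gives

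$$\mathrm EZ\le\frac{2s}\mu\Bigl(B+1+\log\frac1s\Bigr).$$

Give weight $1$ to $z=0$ and weight $se^{-a\mu z/2}$ to each $z\ge1$. The weights sum to at most $1+2s/(a\mu)$, so Gibbs' inequality yields

$$\begin{aligned}\mathrm H(Z)&\le\frac{2s}{a\mu}+s\log\frac1s+\frac{a\mu}2\mathrm EZ\\&\le\bar s\left[\frac2{a\mu}+a(B+1)+(1+a)\log\Bigl(1+\frac1\rho\Bigr)\right].\end{aligned}\tag{10}$$

In the last step we used that $s\log(1+1/s)$ is increasing and that $\bar s\ge\rho$.

*After takeoff.* If $Z=0$, no trials remain. For $z\ge1$, the event $\{Z=z\}$ is determined by $(\Theta,Y^z)$. Given this event and $Y^z$, the remaining trials therefore form an experiment in the same model with some other prior. By (A2) and the chain rule (B.1),

$$\mathrm I(\Theta;Y^N\mid Z,Y^\nu)\le\kappa\,\mathrm E(B+1-S_\sigma;\ \sigma\le N)=\kappa\int_0^{B+1}P\{\sigma\le N,\ S_\sigma<b\}\,db.$$

The event in the integral implies $\sigma\le N\wedge N_b$, so its probability is at most $\Gamma_K\rho(b+1)$. Thus

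$$\mathrm I(\Theta;Y^N\mid Z,Y^\nu)\le\Gamma_K\rho\kappa(B+2)^2/2.\tag{11}$$

If $\rho=0$, all these bounds are zero. Otherwise (8)–(11) give

$$\frac{\mathrm I(\Theta;Y^N)}{\Lambda_B(\rho)}\le\frac{\Gamma_K}{e^\gamma}\max\Bigl\{1+\frac{2a}\kappa,\ 1+a\Bigr\}+O(1/B),$$

where the error term depends only on $K$, $a$, $\kappa$ and $\mu$. Choose $K$ large, $a$ small, and then $B_0$ large. □

### 3.4 The myopic rule

Theorem 3.2 is uniform over priors, so it applies to every posterior that the myopic rule reaches. If much information remains available within budget $B$, some single trial must be worth taking. We combine this with the argument of Nemhauser et al. (1978), measuring time by expected cost.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there are $\xi>0$ and $B_0$, depending only on $\varepsilon$, $\kappa$ and $\mu$, such that every model satisfying (A1) and (A2) has*

$$G(B')\ge\left[1-\exp\Bigl(-(1-\varepsilon)\frac{B'}{D_B}\Bigr)\right]I^*(B)-e^{-\xi B}\qquad(B'\ge B\ge B_0).$$

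*Proof.* Let $a:=\varepsilon/2$ and $D:=(1+a)D_B$. For $\rho,\rho_0>0$,

$$\rho\log(1+1/\rho)-\rho\log(1+1/\rho_0)\le\rho\max\{0,\log(\rho_0/\rho)\}\le\rho_0.$$

Take $\rho_0=e^{-2\xi_1B}$ with $\xi_1>0$ sufficiently small. Theorem 3.2 then shows that, for large $B$ and every prior $\pi'$,

$$I^*_{\pi'}(B)\le D\rho(\pi')+e^{-\xi_1B}.\tag{12}$$

Let the myopic rule run indefinitely, and put $A_t:=\sum_{i\le t}\bar c(\pi_{i-1},X_i)$. For $b\ge0$, let $\tau(b)$ be the index $t\ge0$ with $A_t\le b<A_{t+1}$. Since $A_{t+1}$ is known after trial $t$, this is a stopping time, and it is at most $b/\mu$. Define

$$g(b):=\int_0^b\mathrm E\,\rho(\pi_{\tau(v)})\,dv.$$

Given the past, the expected gain of trial $t$ is $\rho(\pi_{t-1})(A_t-A_{t-1})$. The chain rule therefore gives

$$\mathrm I(\Theta;Y^{\tau(b)})\le g(b),\qquad G(B')=\mathrm E\int_0^{A_{N_{B'}}}\rho(\pi_{\tau(v)})\,dv.\tag{13}$$

Let $\tilde Y$ be the result of any strategy with budget $B$, run on fresh trials with the same $\Theta$. Then

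$$\mathrm I(\Theta;\tilde Y)\le\mathrm I(\Theta;Y^{\tau(b)})+\mathrm I(\Theta;\tilde Y\mid Y^{\tau(b)}).$$

Applying (12) with $\pi'=\pi_{\tau(b)}$, we obtain

$$I^*(B)\le g(b)+Dg'(b)+e^{-\xi_1B}$$

for almost every $b$. As $g$ is absolutely continuous and $g(0)=0$, it follows that

$$g(b)\ge(1-e^{-b/D})I^*(B)-e^{-\xi_1B}.\tag{14}$$

It remains to compare expected and actual costs. Put $b:=(1-a)B'$ and $\lambda:=-\log(1-a)$. As the costs lie in $[0,1]$, the process $\exp(\lambda S_t-(e^\lambda-1)A_t)$ is a supermartingale. Since $S_{N_{B'}}\ge B'$,

$$P\{A_{N_{B'}}<b\}\le\exp\bigl(-\lambda B'+(e^\lambda-1)b\bigr)\le e^{-a^2B'/2}.$$

By (13) and (A2), $G(B')\ge g(b)-\kappa B'e^{-a^2B'/2}$. Now use (14) and $(1-a)/(1+a)\ge1-\varepsilon$. For a suitable $\xi$ and all large $B\le B'$, the two error terms sum to at most $e^{-\xi B}$. □

**Remark 3.1.** Suppose that $C_x\ge\mu$ always. Then the theorem also holds when each placement can be used only once, as in Y. Chen et al. (2015). Add uninformative placements so that the supply never runs out, and let $\tilde Y$ share observations with the myopic run. Given $Y^{\tau(b)}$, apply (12) to the model in which the used placements return their recorded outcomes. This model satisfies (A1) and (A2), and its best rate is that of the best unused placement. The rest of the proof is unchanged.

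## 4 Attainment of the bounds

A natural remedy for myopia is to plan a few trials ahead (King-Smith et al., 1994; Kujala, 2008, Sec. 1.7). The *look-ahead rule of depth $k$* chooses a nonempty decision tree of depth at most $k$ that maximizes expected information divided by expected cost. It runs either the tree or its first trial, and then chooses again. Depth one is the myopic rule.

**Theorem 4.1.** *Fix a cost table and an integer $k\ge1$. Suppose that $\rho=\rho_B>0$ satisfies*

$$\rho B\to0,\qquad\log\log(1/\rho)=o(B/\log B)$$

*as $B\to\infty$. Then for all large $B$ there is a model over the table with $\rho(\pi)=\rho$ such that*

1. *$I^*(B)\ge(1-o(1))\Lambda_B(\rho)$;*
2. *with any budget $B'$, every look-ahead rule of depth at most $k$ gains at most $\rho(B'+1)$.*

The proof occupies Sections 4.1–4.3.

### 4.1 The model

Fix $\varepsilon\in(0,1)$. By Proposition 2.1, we can choose $p_1$ and then $\eta$ in Example 2.3 so that

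$$\frac\beta{\eta\ell}\ge(1-\varepsilon)e^\gamma,\qquad(1-q_1)^{k+1}\ge1-\varepsilon,\qquad q_1\le\varepsilon c(0).\tag{15}$$

These choices do not depend on $B$. Put

$$w:=\frac{(1-\varepsilon)^2c(0)\rho}\eta,\qquad \lambda:=(1+2\varepsilon)c(0)\ell,\qquad M:=\lfloor B/\lambda\rfloor,\qquad n:=\lceil2\log_2\log(1/w)\rceil.$$

The assumptions on $\rho$ give $Mw\to0$ and $n\log B=o(B)$.

There are $M$ items, at most one of which is live. The parameter has four independent components.

- The index $J$ of the live item has $\Pr\{J=i\}=w$ for $1\le i\le M$. With the remaining probability, $J=0$.
- The password $\Phi$ is uniform on $\{0,1\}^n$.
- The symbols $\Xi_1,\Xi_2,\dots$ are i.i.d. with $\Pr\{\Xi_j=y\}=e^{-\kappa c(y)}$. We also set $\Xi_0:=1$.
- The bits $\Psi_1,\Psi_2,\dots$ are i.i.d., with bias chosen so that $\mathrm H(\Psi_j)=\rho\,\mathrm E\,c(\Psi_j)$. By continuity, this is possible for small $\rho$.

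There are four kinds of placements.

- The *probe* $(i,t)$ is step $t$ of the screening test applied to item $i$.
- The *key* $(i,j)$, where $j\le n$, gives $0$ if $J=i$ and $\Phi_j=1$. Otherwise it gives a Bernoulli$(q)$ outcome, where $q=\eta/(1+\eta)$.
- The *vault* $(i,v,j)$, where $v\in\{0,1\}^n$ and $j\ge0$, gives $\Xi_j$ if $(J,\Phi)=(i,v)$, and $0$ otherwise.
- The *decoy* $j$ gives $\Psi_j$.

For a probe or key of item $i$, the outcome distribution differs from the one under $J=0$ only when $J=i$. Its divergence from that distribution is then at most $\eta$, and its likelihood ratio is at most $1/(1-q_1)$. For keys, the first of these facts follows from $-\log(1-q)=\log(1+\eta)\le\eta$.

### 4.2 Failure of look-ahead

Write $\Theta':=(J,\Phi,\Xi)$. First consider a nonempty tree of depth at most $k$ that contains no decoys, and let $Y$ be its result. Let $T$ be the number of trials made, and $T_i$ the number of those that concern item $i$. Denote the law given $J=0$ by $P_0$.

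Let $V$ be the event that $(J,\Phi)$ matches a vault placement somewhere in the tree. The tree has fewer than $m^k$ placements, so

$$\Pr(V)\le m^kw2^{-n}\le m^kw/\log^2(1/w).$$

Consequently $\mathrm H(1_V)+\Pr(V)k\log m=o(w)$, uniformly over trees. Outside $V$, all vaults in the tree give $0$, as they do under $P_0$. Conditioning on $1_V$ and using (B.2) with reference $P_0$, we get

$$\begin{aligned}\mathrm I(\Theta';Y)&\le o(w)+\mathrm E\bigl[\mathrm{KL}(P_{Y\mid\Theta'}\,\|\,P_0);\ V^c\bigr]\\&\le o(w)+\sum_{i=1}^Mw\eta(1-q_1)^{-k}\,\mathrm E_0T_i\\&=(1+o(1))\,w\eta(1-q_1)^{-k}\,\mathrm E_0T.\end{aligned}$$

The second line uses the chain rule for divergence and the bound on the likelihood ratios. The third uses $T\ge1$.

Under $P_0$, each trial gives $0$ with conditional probability at least $1-q_1$. The expected cost of the tree is therefore at least $(1-Mw)(1-q_1)c(0)\,\mathrm E_0T$. By (15), its ratio of gain to cost is at most $(1+o(1))(1-\varepsilon)\rho$. For large $B$, this is below $(1-\varepsilon/2)\rho$.

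Now allow decoys in the tree, and write

$$\mathrm I(\Theta;Y)=\mathrm I(\Psi;Y)+\mathrm I(\Theta';Y\mid\Psi).$$

The variables $\Psi$ and $\Theta'$ are independent under every posterior. Thus only decoys contribute to the first term, each at a rate of at most $\rho$. Given $\Psi$, the tree reduces to one without decoys, to which the preceding bound applies. Hence

$$\mathrm I(\Theta;Y)\le\rho\,\mathrm E(\text{cost of decoys})+(1-\varepsilon/2)\rho\,\mathrm E(\text{cost of other trials}).$$

An unused decoy has ratio exactly $\rho$. It follows that $\rho(\pi)=\rho$ and that every maximizing tree almost surely uses only decoys.

Observing decoys leaves the distribution of $\Theta'$ unchanged, and unused decoys never run out. The same conclusion therefore holds at every later choice. The chain rule bounds the total gain by $\rho(B'+1)$, which proves part 2.

### 4.3 A better strategy

Let $t_0:=\lceil2q^{-1}\log B\rceil$, so that $(1-q)^{t_0}\le B^{-2}$. Consider the following strategy.

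1. Screen the items $1,2,\dots,M$ in order until some item $i$ survives $t_0$ steps. If none does, spend the rest of the budget on decoys.
2. Run each key $(i,j)$ exactly $t_0$ times. Put $v_j:=1$ if all its outcomes are $0$, and $v_j:=0$ otherwise.
3. Run the vaults $(i,v,0),(i,v,1),\dots$ until the budget is used.

We say that the vault *opens* if trial $(i,v,0)$ is made and gives $1$. Let $\tau$ be the time of that trial if the vault opens, and $\tau:=N_B$ otherwise.

An opening identifies $J$ as a value of prior probability $w$. Since mutual information is the mean divergence of the posterior from the prior,

$$\mathrm I(\Theta;Y^\tau)\ge\mathrm I(J;Y^\tau)\ge\Pr\{\text{open}\}\log(1/w).$$

Each trial after an opening reveals a new symbol $\Xi_j$, whose entropy is $\kappa$ times its expected cost. The chain rule thus gives

$$I^*(B)\ge\mathrm E\bigl[\log(1/w)+\kappa(B-S_\tau)_+;\ \text{open}\bigr].\tag{16}$$

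Condition on $J=i$. If screened until rejection, the dead items have i.i.d. costs whose distribution does not depend on $B$. As $\ell\ge1/q_1$, their mean is at most

$$c(0)\ell+1\le(c(0)+q_1)\ell<\lambda.$$

By the strong law of large numbers, the supremum over $j$ of the sum of $j$ such costs minus $\lambda j$ is almost surely finite. Also, a dead item survives $t_0$ steps with probability at most $B^{-2}$. Hence, with probability $1-o(1)$ uniformly in $i\le M$, all items before $i$ are rejected at a total cost of at most $\lambda i+\sqrt B$.

Item $i$ then survives with probability at least $\beta$, and the password is read correctly with probability at least $1-nB^{-2}$. Put

$$r_B:=\sqrt B+(n+1)t_0+1=o(B).$$

We have shown that, given $J=i\le(B-r_B)/\lambda$, the vault opens with $S_\tau\le\lambda i+r_B$ with probability at least $(1-o(1))\beta$. Substitution in (16) gives

$$\begin{aligned}I^*(B)&\ge(1-o(1))\,w\beta\sum_{1\le i\le(B-r_B)/\lambda}\bigl[\log(1/w)+\kappa(B-r_B-\lambda i)\bigr]\\&=(1-o(1))\frac{w\beta}\lambda B\left[\log\frac1w+\frac{\kappa B}2\right].\end{aligned}$$

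Here $\log(1/w)=\log(1+1/\rho)+O(1)$, and (15) gives

$$\frac{w\beta}\lambda\ge\frac{(1-\varepsilon)^3}{1+2\varepsilon}\,e^\gamma\rho.$$

Letting $\varepsilon$ tend to zero sufficiently slowly with $B$ proves part 1. This completes the proof of Theorem 4.1. □

### 4.4 Comparison

**Corollary 4.2.** *Fix a cost table, and consider the models over it with $I^*(B)\ge1$. As $B\to\infty$, the following hold.*

1. *The worst-case loss of the myopic rule is*
$$\sup\frac{I^*(B)}{G(B)}=\Bigl(\frac{e^\gamma}2+o(1)\Bigr)\kappa B.$$
*The supremum is asymptotically at least as large for a look-ahead rule of any fixed depth.*
2. *Fix $\alpha\in(0,1)$. The least budget $B'$ that ensures $G(B')\ge\alpha I^*(B)$ in all these models lies between $(\alpha-o(1))D_B$ and $\bigl(\log\frac1{1-\alpha}+o(1)\bigr)D_B$.*

*Proof.* The upper bounds follow from Theorem 3.3, whose additive error is at most $e^{-\xi B}I^*(B)$ in these models. For the lower bounds, apply Theorem 4.1 with $\rho=B^{-3/2}$. Then $I^*(B)\ge(1-o(1))\rho D_B\to\infty$, while the rules in question gain at most $\rho(B'+1)$. □

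For $T$ dichotomous trials of unit cost, the factor in part 1 is asymptotic to $\frac12e^\gamma(\log2)T=0.617\ldots T$.

**Remark 4.1.** Some lower bound on $I^*(B)$ is needed in the corollary. With $\rho=e^{-B^2}$, Theorem 4.1 gives a ratio of order $B^2$ between two negligible amounts of information.

**Remark 4.2.** Some lower bound on $\rho$ is needed in Theorem 4.1. With unit costs and an integer budget, a decision tree has fewer than $m^B$ placements. Observing them all shows that $I^*(B)\le m^B\rho$. This is much smaller than $\Lambda_B(\rho)$ once $\log\log(1/\rho)\ge B\log m$.

### 4.5 Discussion

The extremal models change with the budget, so they do not conflict with the asymptotic optimality of the myopic rule in a fixed smooth model. They show how long the rule can take to find the informative trials. Theorem 3.3 shows that under (A1) and (A2), the delay is never of more than quadratic order.

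Three constants remain undetermined.

- When $\rho B$ has a positive finite limit, the ceiling $I^*(B)\le\kappa(B+1)$ begins to matter, and we have not found the best bound on $I^*(B)/B$.
- The two bounds in part 2 of Corollary 4.2 agree only to first order as $\alpha\to0$.
- Our extremal models use outcome probabilities near zero. The upper bounds hold for psychometric models with prescribed positive guessing and lapsing rates, but we do not claim that $e^\gamma$ is the best constant in that smaller class.

## A Lemmas

**Lemma A.1.** *Define $f(L):=0$ for $0\le L\le1$, and*

$$f\bigl(e^{\operatorname{Ein}(p)}\bigr):=p-1+e^{-p}\qquad(p>0).$$

*Then $f$ is convex and continuously differentiable on $[0,\infty)$, and positive on $(1,\infty)$. The ratio $f(L)/L$ is nondecreasing with limit $e^{-\gamma}$, and (6) holds.*

*Proof.* The function $\operatorname{Ein}$ increases from $0$ to $\infty$, so $f$ is well defined. For $L=e^{\operatorname{Ein}(p)}>1$ we have $dp/d\log L=p/(1-e^{-p})$. Therefore

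$$Lf'(L)=p,\qquad L^2f''(L)=\frac p{e^p-1}=:\omega(L).$$

The function $\omega$ is decreasing and takes values in $(0,1)$. Since $f(1+)=f'(1+)=0$, the claims of smoothness, convexity and positivity follow. Convexity and $f(0)=0$ make $f(L)/L$ nondecreasing. By (4), $L\sim e^\gamma p$ as $p\to\infty$, which gives the limit.

To prove (6), fix $L$ and let

$$F(u):=\varphi(u)+f(L)+(u-1)Lf'(L)-f(uL).$$

Then $F$ is continuous on $[0,\infty)$ and continuously differentiable for $u>0$. It satisfies $F(1)=F'(1)=0$ and

$$F''(u)=\begin{cases}1/u,&uL<1,\\(u-\omega(uL))/u^2,&uL>1.\end{cases}$$

If $L\le1$, then $uL>1$ implies $u>1>\omega(uL)$. Thus $F$ is convex, and $F\ge0$.

Suppose that $L=e^{\operatorname{Ein}(p)}>1$. For $0\le u\le1/L$,

$$F(u)=u\log u-u+up+e^{-p}=e^{-p}\varphi(ue^p)\ge0.$$

On $(1/L,\infty)$, the function $u-\omega(uL)$ is increasing, and it is positive at $u=1$. Hence there is a $u_0\in[1/L,1)$ such that $F$ is concave on $[1/L,u_0]$ and convex on $[u_0,\infty)$. On the latter interval, $F\ge0$ because $F(1)=F'(1)=0$. On the former, $F\ge0$ because it is nonnegative at both ends. □

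## B Technicalities

Standard Borel spaces guarantee the existence of posteriors, and countability of the placements makes $\rho(\pi_t)$ measurable. It suffices to consider deterministic strategies, because conditioning on an independent random seed cannot decrease the information about $\Theta$.

For an almost surely finite stopping time $\tau$ of the outcomes,

$$\mathrm I(\Theta;Y^\tau)=\mathrm E\sum_{t\le\tau}\iota(\pi_{t-1},X_t),\qquad \mathrm ES_\tau=\mathrm E\sum_{t\le\tau}\bar c(\pi_{t-1},X_t).\tag{B.1}$$

To obtain the first identity, replace the outcomes after $\tau$ by blanks and apply the usual chain rule to the first $n$ outcomes. Then let $n\to\infty$, using the continuity of mutual information along increasing $\sigma$-algebras (Pinsker, 1964). The second identity follows by conditioning and monotone convergence.

For any random variable $Y$ and any probability measure $R$ on its range,

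$$\mathrm I(\Theta;Y)\le\mathrm E\,\mathrm{KL}(P_{Y\mid\Theta}\,\|\,R),\tag{B.2}$$

since the right side equals $\mathrm I(\Theta;Y)+\mathrm{KL}(P_Y\,\|\,R)$.

In Section 3.2, the prior mean of $\delta(\cdot,x)$ is at most $\kappa$. Outside a single $\pi$-null set, $p(\cdot\mid\theta,x)$ is therefore absolutely continuous with respect to $\bar p(\cdot\mid x)$ for every $x$. This justifies the use of $L_t$ as a density.

Finally, the negative part of $\log U_t$ has conditional $P$-mean at most $1/e$, and $\mathrm E_P\tau\le b/\mu$ in Proposition 3.1. This justifies the termwise evaluation of $\mathrm E_P\log L_{\sigma\wedge\tau}$.
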